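# OPTIMIZATION PROBLEMS WITH TRANSCENDENTAL SOLUTIONS: QUADRATIC RATIO GAMES

Claude

*Autonomous unpublished manuscript*

A game whose payoff is a ratio of bilinear forms with integer coefficients and positive denominator has an algebraic value. We allow numerator and denominator to be quadratic in each player's variables, and ask which numbers occur as values in mixed strategies. Every value can be computed to $n$ bits in time polynomial in $n$. Conversely, every real number that can be computed to $n$ bits by logspace-uniform circuits of depth $O(n^{1-\delta})$, $\delta>0$, is a value. Hence a 0–1 sequence $(d_n)$ is computable in time polynomial in $n$ if and only if $\sum d_n2^{-n^c}$ is a value for some integer $c\ge2$. No algorithm decides whether the value is zero. This holds for games of one fixed size, and also for games whose value is known to be rational.

*Key words:* Ratio Games, Quadratic Fractional Programming, Transcendental Numbers, Polynomial Time, Undecidability.

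## 1. Introduction

An optimization problem with an irrational solution can be solved exactly only after one has agreed on how to write the solution down. Chandrasekaran and Tamir [6] asked which problems admit a finite algorithm that produces a reasonable representation. For algebraic solutions they proposed a polynomial together with an isolating interval. They computed this representation in polynomial time for convex quadratic fractional programs and for ratio games, which are the games with payoff $x'Ay/x'By$, $B>0$, on a pair of simplices. Their method needs three facts: the optimal value is algebraic, distinct candidates for it are separated by a known distance, and it can be compared with a given rational number.

Here we study the game in which each player faces a quadratic fractional objective, with no convexity assumed. Let $S$ and $S'$ be unit simplices. Let $F(x,y)$ and $G(x,y)$ be polynomials with rational coefficients, of degree at most two in $x$ and at most two in $y$, with $G>0$ on $S\times S'$. The *quadratic ratio game* is the problem

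$$v=\operatorname*{Max}_{\mu}\ \operatorname*{Min}_{\nu}\ \iint \frac{F(x,y)}{G(x,y)}\,d\mu(x)\,d\nu(y), \tag{1}$$

where $\mu$ and $\nu$ are probability measures on $S$ and $S'$. Since the payoff is continuous, both players have optimal strategies. A ratio game has a saddle point in pure strategies, so (1) gives its usual value. We will also consider the special payoff

$$\frac{x'Ay+x'Cx-y'Dy}{x'By},\qquad B>0. \tag{1a}$$

Games with polynomial payoffs have finitely supported solutions [8, 19], and therefore algebraic values. For rational payoffs there are two classical counterexamples. Glicksberg and Gross [10] gave a game with value $4/\pi$, and Gross [11] gave one whose only solution is the Cantor distribution. To our knowledge, no general description of the values of such games has been given.

Work on finite stochastic games stays within the algebraic numbers. See [13] for exact algorithms, [20] for the complexity of comparing the discounted value with a threshold, and [2] for games realizing every real algebraic number. Analytic payoffs are studied from a logical viewpoint in [17], but there the payoff is given by an infinite code.

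We will prove the following.

(i) Every value of (1) is computable to $n$ bits in time polynomial in $n$ (Theorem 1).

(ii) Every real number computable to $n$ bits by logspace-uniform circuits of depth $O(n^{1-\delta})$, for some $\delta>0$, is the value of a game (1) (Theorem 2). Examples are $e$, $\pi$, $\sum 2^{-n!}$ and $\sum_{p\text{ prime}}2^{-p}$.

(iii) A 0–1 sequence $(d_n)$ is computable in time polynomial in $n$ if and only if $\sum d_n2^{-n^c}$ is the value of a game (1) for some integer $c\ge2$ (Theorem 3).

(iv) It is undecidable whether $v$ is algebraic. It is undecidable whether $v=0$ even when $v$ is known to be rational, and rational values admit no computable separation bound (Theorem 4).

(v) It is undecidable whether $v=0$ for games (1a) of one fixed size (Theorem 5).

Thus each of the three facts used in [6] fails for (1). What replaces algebraicity is a complexity class: up to a polynomial spacing of the digits, the expansions of the values are exactly the sequences computable in polynomial time. A description of polynomial time in a similar spirit, by polynomial differential equations, is given in [5].

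The main result is (ii). To obtain an exact value we must exhibit optimal strategies for both players. The payoff is analytic, so a computation cannot be laid out on infinitely many pure strategies that are rewarded independently. We store it in the moments of the first player's strategy instead. The second player's strategy is a certificate, essentially a sum of squares, that the computation is correct.

Section 2 collects the facts on computable numbers that we need and proves (i). Section 3 turns linear recurrences, and then moment problems, into games. Section 4 proves (ii) and (iii), and Sections 5 and 6 prove (iv) and (v). The size of the game in (ii) depends on the number represented, and we make no effort to keep it small.

## 2. Results on computable numbers and block games

For $\gamma\in\mathbb N^K$ write $|\gamma|=\sum\gamma_i$ and $z^\gamma=\prod z_i^{\gamma_i}$. The unit vectors are $e_i$. The symbol $[\,\cdot\,]$ is 1 or 0 according as the enclosed statement is true or false.

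An *$n$-bit approximation* of a real number $r$ is an integer $a_n$ with $|2^nr-a_n|\le1$. The number $r$ is *polynomial-time computable* if such an $a_n$ can be found in time polynomial in $n$ [15].

We call $r$ *shallow* if there are $\delta\in(0,1)$ and Boolean circuits $C_n$, made of constants and binary NAND gates, with the following properties. The circuit $C_n$ can be printed in work space $O(\log n)$, and so has polynomial size. Its depth is $O(n^{1-\delta})$. Its output is an $n$-bit approximation of $r$ in two's complement.

Numbers that can be approximated to $n$ bits in space $O(\log n)$ are shallow, since logarithmic space is simulated in depth $O(\log^2n)$ [4]. Iterated sums, iterated products and quotients of integers are computable in logarithmic space [14]. This accounts for the examples in (ii).

A *counter machine* has finitely many states and $K$ counters with values in $\mathbb N$. Each state carries one of these instructions:

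- add 1 to counter $i$ and go to $q'$;
- if counter $i$ is zero go to $q'$, otherwise subtract 1 from it and go to $q''$;
- *tick* and go to $q'$;
- halt with a sign in $\{0,1,-1\}$.

The next lemma is the standard simulation of logarithmic space by counters [9].

**Lemma 1.** *Suppose that a Turing machine, given $\beta\in\mathbb N^l$ in unary, computes in logarithmic space a sign, a number $p$ in unary, and a vector $\alpha$ of fixed dimension in unary, with $|\alpha|=O(1+|\beta|)$. Then some counter machine, started with counters $(\beta,0,\dots,0)$, ticks $p$ times and halts with that sign and with $\alpha$ in its first counters. Its counters remain $O(1+|\beta|)$, and its running time is polynomial in $|\beta|$.*

Indeed, the work tape can be cut into a fixed number of pieces, each encoded by a number of size $O(1+|\beta|)$. The time bound follows because a halting run repeats no configuration. The counter machine and its bounds are obtained effectively from the Turing machine and its bounds.

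In a *block game* each player's strategy set is a finite disjoint union of rational polytopes, called blocks. On each pair of blocks the payoff is a ratio of polynomials with rational coefficients and positive denominator. The game has *degree* $d$ if all these polynomials have degree at most $d$ in each player's variables.

**Lemma 2.** *A block game of degree 2 has the same value as some game (1). A block game of degree 1 has the same value as some game (1a).*

**Proof.** Using barycentric coordinates, we may assume that the blocks are simplices. Regard them as disjoint faces of two larger simplices $S$ and $S'$. Write $x=(x^1,x^2,\dots)$, and let $\sigma_i(x)$ be the sum of the coordinates of $x^i$. Use the same notation for $y$.

With the help of $\sigma_i(x)$ and $\sigma_j(y)$, make the numerator and denominator on the pair $(i,j)$ homogeneous of degree $d$ in $x^i$ and in $y^j$. Let $F$ be the sum of all the numerators and $G$ the sum of all the denominators. Then $G>0$ on $S\times S'$, and $F/G$ is the given payoff on each pair of blocks. Put

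$$P(x,y)=\frac{F(x,y)-Mp(x)+Mp(y)}{G(x,y)},\qquad p(x)=1-\sum_i\sigma_i(x)^2 .$$

This payoff has the required form. Choose an integer $M\ge2\kappa\max G$, where $\kappa$ is a Lipschitz constant of $F/G$ in the $\ell_1$ norm.

Given $x$, keep only the part $x^i$ with the largest $\sigma_i(x)$, and normalize it to obtain $\hat x$. Then $\|x-\hat x\|_1=2(1-\sigma_i(x))\le2p(x)$. Hence $P(x,y)\le P(\hat x,y)$ for every $y$ that lies in a block. An optimal strategy of the second player in the block game therefore keeps its guarantee against all of $S$. The same argument applies to the first player. □

**Theorem 1.** *The value of (1) is polynomial-time computable. This holds for polynomials $F$ and $G>0$ of any degree.*

**Proof.** We use two known results.

(a) For fixed $k$, a rational polynomial can be maximized over $[-1,1]^k$ to accuracy $\varepsilon$ in time polynomial in its degree, its encoding length and $\log(1/\varepsilon)$. This follows from [18] by bisection.

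(b) Let a convex body be given together with an inscribed ball and a containing ball. If linear functions can be approximately maximized over it in polynomial time, then so can any concave function that can be approximately evaluated in polynomial time. The logarithms of the radii, of the accuracy and of a Lipschitz bound count as part of the input [12, Chapter 4].

A simplex is a polynomial image of a cube, so we may assume that both strategy sets are $[-1,1]^k$. Scale $F$ and $G$ so that $G\le1$. Truncating $F\sum_j(1-G)^j$ gives a polynomial $P_n$, of degree $d=O(n)$ and polynomial encoding length, that differs from $F/G$ by at most $2^{-n}$. It suffices to approximate the value of $P_n$.

Write $P_n=\sum_\alpha T_\alpha(x)p_\alpha(y)$, where $T_\alpha$ is a product of Chebyshev polynomials. Let $\mathcal U$ be the set of vectors $(\int T_\alpha\,d\mu)_{0<|\alpha|\le d}$, where $\mu$ ranges over the probability measures. This convex set has polynomial dimension, and its points have coordinates in $[-1,1]$. It contains every $u$ with $\|u\|_1\le2^{-k}$, as is seen from the density $1+\sum2^{|\operatorname{supp}\alpha|}u_\alpha T_\alpha$ with respect to the product arcsine measure.

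The value of $P_n$ is the maximum over $\mathcal U$ of the concave function

$$u\mapsto\operatorname*{Min}_y\Big(p_0(y)+\sum_{\alpha\ne0}u_\alpha p_\alpha(y)\Big).$$

By (a) we can evaluate this function and maximize linear functions over $\mathcal U$. Now apply (b). □

## 3. Linear recurrences and moment problems

Call a family $(\lambda_\gamma)$ of real numbers *rapid* if $\sum_\gamma|\lambda_\gamma|R^{|\gamma|}<\infty$ for every $R>0$. Fix integers $a\ge0$ and $K\ge\max(1,2a)$. Define

$$Z=\{\xi\in\mathbb C^a:\ |\operatorname{Re}\xi_i|\le1,\ |\operatorname{Im}\xi_i|\le1\},\qquad \xi^*=(\xi,\bar\xi,1,\dots,1)\in\mathbb C^K .$$

Consider unknown arrays $U_0,\dots,U_Q$ indexed by $\mathbb N^K$. A *rule* consists of a set $J\subseteq\{1,\dots,K\}$ and of the linear forms

$$E(\gamma)=\sum_{q=0}^Q\theta_q^{\gamma}\Big(a_{q0}U_q(\gamma)+\sum_{i=1}^Ka_{qi}U_q(\gamma+e_i)\Big), \tag{2}$$

one for each $\gamma$ supported in $J$. The $a_{qi}$ are rational numbers and $\theta_q\in\{\frac12,1\}^K$. Neither depends on $\gamma$.

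The hypotheses of the next lemma are a primal and a dual solution of an infinite linear program.

**Lemma 3.** *Let finitely many rules $E_j$ and a real number $r$ be given. Suppose that:*

(i) *There are a probability measure $\mu$ on $Z$ and bounded real arrays such that $U_0(\gamma)=\int(\xi^*)^\gamma d\mu$, $U_1(0)=r$, and all the $E_j(\gamma)$ vanish.*

(ii) *There are rapid families $\Lambda_j$ and $H$ such that*

$$U_1(0)+\sum_{j,\gamma}\Lambda_j(\gamma)E_j(\gamma)=\sum_\gamma H(\gamma)U_0(\gamma) \tag{3}$$

*for all arrays of at most exponential growth, and $\operatorname{Re}\sum_\gamma H(\gamma)(\xi^*)^\gamma\le r$ on $Z$.*

*Then $r$ is the value of a quadratic ratio game.*

**Proof.** By Lemma 2 it suffices to construct a block game of degree 2. Let $M$ and $M'$ be large integers, and let $\rho=1/(10K)$.

Each pure strategy of the first player specifies one array and sets the others to zero. He has two kinds of pure strategy.

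- He may choose $\xi\in Z$. This gives $U_0(\gamma)=2(\xi^*)^\gamma$.
- He may choose $q\ge1$, a sign, and $z\in\mathbb C^K$ with real and imaginary parts in $[-2,2]$. This gives $U_q(\gamma)=\pm Mz^\gamma$.

The second player also has two kinds of pure strategy. She may choose a sign, in which case the payoff is

$$U_1(0)\pm M'(U_0(0)-1). \tag{4}$$

Or she may choose a rule $j$, a number $\tau$ with $\tau^4=1$, and $\zeta\in\mathbb C^{J_j}$ with real and imaginary parts in $[-\rho,\rho]$. The payoff is then

$$U_1(0)+M'\operatorname{Re}\Big(\tau\sum_\gamma\binom{|\gamma|}{\gamma}\zeta^\gamma E_j(\gamma)\Big), \tag{5}$$

where $\binom{|\gamma|}{\gamma}$ is the multinomial coefficient.

The numbers $U_0(0)$ and $U_1(0)$ are real constants on each block. If the only nonzero array is $U_q(\gamma)=z^\gamma$, the series in (5) equals

$$\frac{a_{q0}+\sum_ia_{qi}z_i}{1-\sum_{i\in J_j}\theta_{qi}\zeta_iz_i}.$$

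(This is the Fantappiè kernel; see [1].) The sum in the denominator has modulus less than $\frac12$. Multiplying above and below by the conjugate of the denominator shows that the game has degree 2.

We first give a strategy for the first player. Let $U$ be a bounded real array. On the torus $|z_i|=2$, with its uniform probability measure, the density

$$U(0)+\sum_{\gamma\ne0}4^{-|\gamma|}U(\gamma)(z^\gamma+\bar z^\gamma)$$

converges absolutely. It defines a finite signed measure under which $z^\gamma$ has integral $U(\gamma)$.

Form this measure for each array $U_q$, $q\ge1$, of (i). Divide its positive and negative parts by $M$, and place them on the two blocks belonging to $q$. Place $\mu/2$ on $Z$. For large $M$ the total mass is at most 1. Divide the remaining mass equally between two pure strategies that differ only in sign. The expected arrays are now those of (i). Hence the expected payoff is $r$ against every pure strategy of the second player.

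We now give a strategy for the second player. On the torus $|\zeta_i|=\rho$, $i\in J_j$, consider the density

$$\sum_\gamma\binom{|\gamma|}{\gamma}^{-1}\rho^{-2|\gamma|}\Lambda_j(\gamma)\,\bar\zeta^\gamma .$$

It converges absolutely because $\Lambda_j$ is rapid. Write the resulting complex measure as $\sum_\tau\tau\nu_{j\tau}$ with $\nu_{j\tau}\ge0$, and place $\nu_{j\tau}/M'$ on the block $(j,\tau)$. Place mass $|r|/M'$ on the strategy (4) whose sign is that of $-r$. For large $M'$ the total mass is at most 1. Divide the rest equally between the two strategies (4).

By (3), the expected payoff against a pure strategy of the first player is

$$\operatorname{Re}\sum_\gamma H(\gamma)U_0(\gamma)-rU_0(0)+r .$$

This equals $r$ if $U_0=0$. On $Z$ it is at most $r$ by (ii). □

We next replace the rules by constraints that are easier to program. A *term* is either zero or $\pm2^{-p}(\xi,\bar\xi)^\alpha$, with $p\in\mathbb N$ and $\alpha\in\mathbb N^{2a}$. A family of terms indexed by $\beta\in\mathbb N^l$ is *uniform* if the sign, $p$ and $\alpha$ are computed from $\beta$ as in Lemma 1. A family of polynomials is uniform if it is a sum of finitely many uniform families of terms. Put

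$$\omega(\beta)=2^{-\sum_i\beta_i(\beta_i-1)/2}.$$

This family is rapid, and $\omega(\beta+e_i)=2^{-\beta_i}\omega(\beta)$.

**Lemma 4.** *Let $(\varphi_\beta)$ and finitely many $(g^j_\beta)$ be uniform families of polynomials, and let $g=\sum_\beta\omega(\beta)\varphi_\beta$. Suppose that:*

(i) *Some probability measure $\mu$ on the polydisc $|\xi_i|\le1$ gives a real integral to every monomial in $\xi,\bar\xi$, and satisfies $\int g\,d\mu=r$ and $\int g^j_\beta\,d\mu=0$ for all $j,\beta$.*

(ii) *There are rapid families $\lambda^j$ with $\operatorname{Re}\big(g+\sum_{j,\beta}\lambda^j_\beta g^j_\beta\big)\le r$ on $Z$.*

*Then $r$ is the value of a quadratic ratio game.*

**Proof.** For each family of terms take the machine of Lemma 1. We may assume that these machines have disjoint sets of states and a common number $K$ of counters. Identify $\beta$ with $(\beta,0,\dots,0)$.

Introduce an array $U_q$ for each state $q$, with the following rules.

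$$\begin{aligned}
&\text{addition:}&&U_q(\gamma)-U_{q'}(\gamma+e_i);\\
&\text{test:}&&U_q(\gamma)-U_{q'}(\gamma)\ \ (\gamma_i=0),\qquad U_q(\gamma+e_i)-U_{q''}(\gamma);\\
&\text{tick:}&&U_q(\gamma)-\tfrac12U_{q'}(\gamma);\\
&\text{halt with sign }\sigma\text{:}&&U_q(\gamma)-\sigma U_0(\gamma).
\end{aligned} \tag{6}$$

Let $I_j$ be the set of initial states of the machines for the terms of $g^j$. Let $I$ be the corresponding set for $\varphi$, and let $\mathbb N^l$ be the index set of $\varphi$. With new arrays $V_0,\dots,V_l$ and $\tilde V_1,\dots,\tilde V_l$, add the rules

$$\sum_{q\in I_j}U_q(\beta),\qquad\qquad V_0(\beta)-\sum_{q\in I}U_q(\beta), \tag{7}$$

$$V_i(\beta)-V_{i-1}(\beta)-2^{-\beta_i}\tilde V_i(\beta+e_i),\qquad \tilde V_i(\beta)-V_i(\beta)\qquad(1\le i\le l). \tag{8}$$

Here $\beta$ ranges over the index set of the family concerned. All these rules have the form (2). The array $V_l$ plays the part of $U_1$ in Lemma 3.

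To verify hypothesis (i) of Lemma 3, define $U_0$ from $\mu$. It is real and bounded by 1. If the run from the configuration $(q,\gamma)$ ticks $p$ times and halts with sign $\sigma$ and counters $\gamma'$, put $U_q(\gamma)=\sigma2^{-p}U_0(\gamma')$. If it does not halt, put $U_q(\gamma)=0$. Then the forms (6) vanish. At an initial state, $U_q(\beta)$ is the integral of the corresponding term. So the forms (7) vanish if $V_0(\beta)=\int\varphi_\beta\,d\mu$. For $\beta\in\mathbb N^l$ put

$$V_i(\beta)=\tilde V_i(\beta)=\sum_{m\ge0}2^{-m\beta_i-m(m-1)/2}\,V_{i-1}(\beta+me_i),$$

and set all remaining entries to zero. These arrays are bounded, the forms (8) vanish, and $V_l(0)=\int g\,d\mu=r$.

To verify hypothesis (ii), multiply the first form in (8) by $\omega(\beta)$. Multiply the second, taken at $\beta+e_i$, by $\omega(\beta+e_i)$. Sum over $i$ and over all $\beta$ with $\beta_1=\dots=\beta_{i-1}=0$. The sum telescopes to $V_l(0)-\sum_\beta\omega(\beta)V_0(\beta)$. Using (7) as well, we find that $V_l(0)$ differs by a rapid combination of the forms from

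$$\sum_\beta\omega(\beta)\sum_{q\in I}U_q(\beta)+\sum_{j,\beta}\lambda^j_\beta\sum_{q\in I_j}U_q(\beta). \tag{9}$$

For each entry $U_q(\beta)$ in (9), follow the run from $(q,\beta)$. The difference $U_q(\beta)-\sigma2^{-p}U_0(\gamma')$ is a combination of the forms (6) along the run, with coefficients in $(0,1]$. The run has polynomial length, and its counters are $O(1+|\beta|)$. Therefore the multipliers remain rapid when every entry in (9) is replaced by its $\sigma2^{-p}U_0(\gamma')$. All the series converge absolutely for arrays of exponential growth. We obtain (3) with

$$\sum_\gamma H(\gamma)(\xi^*)^\gamma=g+\sum_{j,\beta}\lambda^j_\beta g^j_\beta ,$$

and Lemma 3 applies. □

## 4. Values of quadratic ratio games

Lemma 4 supplies only linear constraints on moments. To evaluate a circuit we must also multiply, and for this we use the positivity of the measure. Circuit evaluation by finite linear programs is classical [7]. Here infinitely many circuits must share one measure on a box of fixed dimension.

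**Theorem 2.** *Every shallow real number is the value of a quadratic ratio game.*

**Proof.** Let $r$, $\delta$, $C_n$ and $a_n$ be as in the definition.

*Step 1: the gates and their weights.* The integer $a_n-2a_{n-1}$ lies between $-3$ and $3$, so it is determined by the last three bits of $a_n$ and $a_{n-1}$. Join $C_n$, $C_{n-1}$ and a fixed decoder. This gives a circuit with six output gates, of which exactly $a_n-2a_{n-1}+3$ have value 1.

Fix an integer $m>2/\delta$ and put $h=h(n)=\lceil n^{1/m}\rceil+1$. For large $n$ the depth of the circuit is less than $\lfloor n/(8h^2)\rfloor$. Make a copy of every gate in each of the layers $\ell=0,\dots,\lfloor n/(8h^2)\rfloor$. Constant gates keep their values. A NAND gate becomes the constant 0 in layer 0, and in every other layer it reads its inputs from the layer below. The top layer then carries the correct values, and we take the outputs there. Let $N_n$ be the number of gates in the layered circuit. It is bounded by a polynomial in $n$.

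Name each gate by a vector $\gamma\in\mathbb N^k$, with $k\ge2$ fixed. The name consists of $h$, followed by the base-$h$ digits of $n$, of $\ell$ and of the number of the original gate, each in a field of fixed length. Distinct gates, in the same circuit or in different ones, have distinct names, and $h\le|\gamma|\le kh$. Given $\gamma$ in unary, we can decide in logarithmic space whether it is a gate, and find its type, its inputs, $n$ and $\ell$.

Since $h$ grows like $n^{1/m}$ and $m>2$, we can choose $n_0$ so that the depth condition holds for $n>n_0$ and

$$\lfloor n/8\rfloor>kh^2\quad(n>n_0),\qquad\qquad\sum_{n>n_0}N_n2^{kh-2h^2}\le\tfrac18 . \tag{10}$$

From now on only the circuits with $n>n_0$ are used.

Let $b_\gamma\in\{0,1\}$ be the value of gate $\gamma$. Let $c_\gamma=2^{-n}$ for an output gate and $c_\gamma=0$ otherwise. Then $r$ differs from $\sum c_\gamma b_\gamma$ by a rational number. Adding a rational constant to the payoff preserves the form (1), so we may assume that $r=\sum c_\gamma b_\gamma$.

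Give gate $\gamma$ the weight

$$\varepsilon_\gamma=2^{-\lfloor n/8\rfloor-\ell h^2}.$$

The weights form a rapid family, and their sum is at most 1 by (10). Since $\varepsilon_\gamma\ge2^{-n/4}$, we have $c_\gamma\le\varepsilon_\gamma^2$. If $\gamma$ is a NAND gate with inputs $\alpha$ and $\beta$, then

$$\varepsilon_\gamma^2=2^{-2h^2}\varepsilon_\alpha\varepsilon_\beta,\qquad\varepsilon_\alpha\varepsilon_\beta\le\varepsilon_\gamma . \tag{11}$$

*Step 2: the moment problem.* Let $\xi=(z,w,s,t)\in\mathbb C^k\times\mathbb C^k\times\mathbb C\times\mathbb C$. For each gate put $B_\gamma=s\bar z^\gamma/\varepsilon_\gamma$. Its integral is meant to be $b_\gamma$.

There are five families of constraint polynomials. The first three have arbitrary indices $\alpha,\beta,\gamma,\eta\in\mathbb N^k$:

$$\begin{aligned}
&z^\alpha\bar z^\beta w^\gamma\bar w^\eta-[\alpha=\beta][\gamma=\eta],\\
&s\bar z^\beta w^\gamma\bar w^\eta-[\gamma=\eta]\,s\bar z^\beta,\\
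&t\bar w^\beta z^\gamma\bar z^\eta-[\gamma=\eta]\,s\bar z^\beta .
\end{aligned} \tag{12}$$

The other two are indexed by $\gamma$, and are zero except in the cases shown:

$$\begin{aligned}
&\varepsilon_\gamma(B_\gamma-b_\gamma)&&\text{for a constant gate }\gamma,\\
&st\,\bar z^\alpha\bar w^\beta+\varepsilon_\alpha\varepsilon_\beta(B_\gamma-1)&&\text{for a NAND gate }\gamma\text{ with inputs }\alpha,\beta.
\end{aligned} \tag{13}$$

The values of the NAND gates do not appear in these polynomials. By (11), every nonzero coefficient displayed has the form $\pm2^{-p}$ with $p\ge0$. So the five families are uniform.

The objective is

$$g=\sum_\gamma(c_\gamma+2\varepsilon_\gamma^2)B_\gamma-s\bar s-t\bar t .$$

It has the form required in Lemma 4. Take $\varphi_0=-s\bar s-t\bar t$, take $\varphi_\gamma=\omega(\gamma)^{-1}(c_\gamma/\varepsilon_\gamma+2\varepsilon_\gamma)s\bar z^\gamma$ for a gate $\gamma$, and let the other $\varphi_\gamma$ be zero. Each $\varphi_\gamma$ is a sum of two terms, because $\omega(\gamma)^{-1}\le2^{kh^2}$ and $c_\gamma/\varepsilon_\gamma\le2\varepsilon_\gamma\le2^{-kh^2}$.

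*Step 3: a feasible measure.* Define the entire function

$$f(z)=\sum_\gamma\varepsilon_\gamma b_\gamma z^\gamma .$$

Let $\mu$ be the distribution of $(z,w,f(z),f(w))$, where $z$ and $w$ are independent and uniform on the unit torus. It is carried by the unit polydisc. It is invariant under conjugation, so its moments are real.

By orthogonality of the monomials, the polynomials (12) have integral zero. Also $\int B_\gamma\,d\mu=b_\gamma$, and $\int st\bar z^\alpha\bar w^\beta d\mu=\varepsilon_\alpha\varepsilon_\beta b_\alpha b_\beta$ for gates $\alpha,\beta$. Since $b_\gamma=1-b_\alpha b_\beta$ at a NAND gate, the polynomials (13) have integral zero. Finally, $s\bar s$ and $t\bar t$ both have integral $\sum\varepsilon_\gamma^2b_\gamma$, so $\int g\,d\mu=r$.

*Step 4: the certificate.* Write $\Phi\equiv\Psi$ if, on $Z$, the real part of $\Phi-\Psi$ is the real part of a combination of the polynomials (12) and (13) with rapid multipliers. Put

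$$\sigma=s-f(z),\qquad\tau=t-f(w),\qquad\Delta_\gamma=B_\gamma-b_\gamma .$$

We have $|\sigma|^2=\operatorname{Re}\big(s\bar s-2sf(\bar z)+f(z)f(\bar z)\big)$, and similarly for $\tau$. By (12),

$$|\sigma|^2-s\bar s\ \equiv\ |\tau|^2-t\bar t\ \equiv\ \sum_\gamma\varepsilon_\gamma^2(b_\gamma-2b_\gamma B_\gamma).$$

Since $b_\gamma^2=b_\gamma$, it follows that

$$g+|\sigma|^2+|\tau|^2\equiv r+\sum_\gamma u_\gamma\Delta_\gamma,\qquad u_\gamma=c_\gamma+2\varepsilon_\gamma^2(1-2b_\gamma). \tag{14}$$

Note that $|u_\gamma|\le3\varepsilon_\gamma^2$.

For a NAND gate $\gamma$ with inputs $\alpha,\beta$, expand $\sigma\tau$ and use (12) and (13). This gives

$$\begin{aligned}
\sigma\tau\,\bar z^\alpha\bar w^\beta&\equiv\varepsilon_\alpha\varepsilon_\beta\,(1-B_\gamma-b_\beta B_\alpha-b_\alpha B_\beta+b_\alpha b_\beta)\\
&=-\varepsilon_\alpha\varepsilon_\beta\,(\Delta_\gamma+b_\beta\Delta_\alpha+b_\alpha\Delta_\beta).
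\end{aligned} \tag{15}$$

We use (15) to cancel the sum in (14). In each circuit, working down from the top layer, choose the numbers $\lambda_\gamma$ so that the coefficients of each $\Delta_\gamma$ agree in

$$\sum_\gamma u_\gamma\Delta_\gamma=\sum_{\gamma\text{ NAND}}\lambda_\gamma(\Delta_\gamma+b_\beta\Delta_\alpha+b_\alpha\Delta_\beta)+\sum_{\gamma\text{ constant}}\lambda_\gamma\Delta_\gamma . \tag{16}$$

We claim that $|\lambda_\gamma|\le4\varepsilon_\gamma^2$. A gate is used as an input at most $2N_n$ times, always by gates of the next layer. So (10) and downward induction give

$$|\lambda_\gamma|\le3\varepsilon_\gamma^2+2N_n\cdot4\cdot2^{-2h^2}\varepsilon_\gamma^2\le4\varepsilon_\gamma^2 .$$

Now define

$$W=\sum_{\gamma\text{ NAND}}W_\gamma\,\bar z^\alpha\bar w^\beta,\qquad W_\gamma=\frac{\lambda_\gamma}{\varepsilon_\alpha\varepsilon_\beta}.$$

By (11), $|W_\gamma|\le4\cdot2^{-2h^2}$. On $Z$ we have $|\bar z^\alpha\bar w^\beta|\le2^{kh}$, and so $|W|\le\frac12$ by (10).

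Multiply (15) by $W_\gamma$ and sum over the NAND gates. Each contribution to a multiplier is, up to sign, $W_\gamma$ times at most two coefficients of $f$. Its index is made up of vectors among $\alpha,\beta,\gamma$ and the indices of those coefficients. The coefficients of $f$ are rapid, and $\sum_nN_n2^{-2h^2}R^{2kh}<\infty$ for every $R$. Hence the multipliers are rapid. The last sum in (16) is also $\equiv0$, with the rapid multipliers $\lambda_\gamma/\varepsilon_\gamma$.

Combining (14), (15) and (16), we obtain

$$g\equiv r-|\sigma|^2-|\tau|^2-W\sigma\tau .$$

Since $|W|\le\frac12$, the real part of the right-hand side is at most $r$ on $Z$. Both hypotheses of Lemma 4 hold. □

Together, Theorems 1 and 2 characterize polynomial time.

**Theorem 3.** *Let $d_1,d_2,\dots\in\{0,1\}$. Then $d_n$ is computable in time polynomial in $n$ if and only if, for some integer $c\ge2$, the number $r=\sum_nd_n2^{-n^c}$ is the value of a quadratic ratio game.*

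**Proof.** Suppose that a one-tape Turing machine computes $d_n$ in time $O(n^b)$, $b\ge1$, and take an integer $c>b$. The integer $\sum_{n^c\le m}d_n2^{m-n^c}$ is an $m$-bit approximation of $r$. Its bits are computed in parallel by the usual tableau circuits, which are logspace-uniform and have depth $O(m^{b/c})$. So $r$ is shallow, and Theorem 2 applies.

Conversely, let $r$ be a value and put $m=n^c+3$. By Theorem 1 we can compute an $m$-bit approximation $a_m$ in time polynomial in $n$. Consecutive $c$-th powers of positive integers differ by at least 3. Hence the digits before $d_n$ contribute a multiple of 16 to $2^mr$, and those after it contribute between 0 and 2. Modulo 16, the integer $a_m$ therefore lies in $[-1,3]$ if $d_n=0$ and in $[7,11]$ if $d_n=1$. □

## 5. Further applications

One might hope to recognize the games with an algebraic value, and to solve at least those by the method of [6]. Neither is possible.

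**Theorem 4.** *For quadratic ratio games the following hold.*

(i) *No algorithm decides whether $v=0$, even if $v$ is known to be a nonnegative rational number.*

(ii) *There is no computable rational function $\Delta(L)>0$ of the input length $L$ that bounds all positive rational values from below.*

(iii) *No algorithm decides whether $v$ is algebraic.*

**Proof.** Take a Turing machine with a distinguished state, started on an empty tape. Let $\mathcal T$ be the set of times $T\ge1$ at which it is in that state. For $\beta\in\mathbb N$, put $\varphi_\beta=1$ if $\beta=2^{T^2}$ for some $T\in\mathcal T$, and $\varphi_\beta=0$ otherwise. This family is uniform, since $T$ steps can be simulated in space $O(\log\beta)$. Lemma 4, with $a=0$ and no constraints, gives a game with value

$$v=\sum_{T\in\mathcal T}\omega\big(2^{T^2}\big).$$

This game can be computed from the Turing machine. The counter machine and its bounds are obtained effectively. The arrays, and $v$ itself, are bounded by 3. The sums $\sum|\Lambda_j(\gamma)|\rho^{-|\gamma|}$ are bounded explicitly in terms of $\omega$ and the bounds of Lemma 1. This determines admissible constants $M$ and $M'$ in Lemma 3. The constant in Lemma 2 is computable from $F$ and $G$.

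If $\mathcal T$ is finite then $v$ is rational, and $v=0$ only if $\mathcal T$ is empty. If $\mathcal T$ is infinite, then $v$ is an infinite sum of powers $2^{-p}$ in which the ratio of consecutive exponents tends to infinity. It is then a Liouville number, and hence transcendental.

For (i), let the distinguished state be entered only once, upon halting. Then $v>0$ if and only if the machine halts. For the same machines, a bound as in (ii) would give a computable bound on the halting time. For (iii), let the machine visit the distinguished state after each step of a given computation. Then $v$ is algebraic if and only if that computation halts. □

## 6. On games of fixed size with a bilinear denominator

The games of Section 5 grow with the machine. If we ask only whether the value is zero, one size suffices, and the denominator can be bilinear as in [6]. We use the familiar encoding of counter machines by piecewise affine maps (see, e.g., [3]).

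**Theorem 5.** *There are fixed rational matrices $A,C,D,B_0,B_1$, with $B_0+\lambda B_1>0$ for $0\le\lambda\le1$, such that the following problem is undecidable. Given a rational $\lambda\in[0,1]$, does the game (1a) with $B=B_0+\lambda B_1$ have value zero?*

**Proof.** There is a counter machine, without ticks, for which it is undecidable whether the run from the initial state $q_0$ with counters $(n,0,\dots,0)$ halts [16]. By alternating between two copies of the states, we may assume that no instruction leads to its own state. Encode the counters $\gamma$ by the point $x\in[0,1]^K$ with $x_i=2^{-\gamma_i}$, and put $\lambda=2^{-n}$.

The first player has one block for each transition. Each block carries an affine map $\Phi$.

- For an addition, the block is $[0,1]^K$ and $\Phi$ halves $x_i$.
- For a test that finds zero, the block is the face $x_i=1$ and $\Phi$ is the identity.
- For a subtraction, the block is the part $x_i\le\frac12$ of the cube and $\Phi$ doubles $x_i$.

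He also has a *source* block consisting of a single point. It leaves no state, enters $q_0$, and has $\Phi=(\lambda,1,\dots,1)$.

The second player chooses a state $q$, a sign, and $y\in[0,1]^K$. The payoff is that sign times

$$\frac1{1+y'x}\ \text{ if the block leaves }q,\qquad-\frac{1/2}{1+y'\Phi(x)}\ \text{ if it enters }q,\qquad0\ \text{ otherwise}.$$

She can choose the sign by a fair coin, so $v\le0$.

For a mixed strategy of the first player, let $\mu_q^{\rm out}$ be the sum of its restrictions to the blocks leaving $q$. Let $\mu_q^{\rm in}$ be the sum of the images under $\Phi$ of its restrictions to the blocks entering $q$. The strategy guarantees 0 if and only if $1/(1+y'x)$ has integral zero with respect to $\mu_q^{\rm out}-\frac12\mu_q^{\rm in}$ for all $q$ and $y$. Differentiating at $y=0$ shows that all moments of this signed measure then vanish. So $v=0$ if and only if some strategy satisfies

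$$\mu_q^{\rm out}=\tfrac12\mu_q^{\rm in}\quad\text{for every state }q. \tag{17}$$

If the run does not halt, put mass $\frac12$ on the source and mass $2^{-T-1}$ on the $T$-th step of the run, $T\ge1$. This satisfies (17).

Conversely, suppose that (17) holds. Summing the total masses over $q$ shows that the source has mass $\frac12$. The blocks leaving any one state are disjoint subsets of the cube. By induction, both $\mu_q^{\rm in}$ and $\mu_q^{\rm out}$ therefore have an atom at $x$ for every configuration $(q,x)$ of the run. No block leaves a halting state, so the run does not halt.

The block game has degree 1, and Lemma 2 puts it in the form (1a). One constant $M$ serves for all $\lambda\in[0,1]$. The parameter $\lambda$ occurs only in the denominator, and it occurs there affinely. □

## 7. Final remarks

(1) We have not proved that every polynomial-time computable number is a value. The depth restriction in Theorem 2 arises because the weights must decrease from layer to layer, while the squared weight of an output gate must remain at least $2^{-n}$. If P equals logspace-uniform NC, then every polynomial-time computable number is shallow. A polynomial-time computable number that is not a value would therefore separate these two classes.

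(2) The proof of Theorem 3 recovers $d_n$ from the last four bits of an approximation. Consequently, polynomial time in Theorem 1 cannot be replaced by logarithmic space unless every sequence computable in time polynomial in $n$ is computable in space $O(\log n)$.

(3) Lemma 3 uses a kernel with complex poles, and thus a quadratic denominator. We do not know whether Theorem 2 holds for the games (1a).
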